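\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{prop}{Proposition}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\dz}{\left.\frac{d}{dt}\right|_{t=0}}

\title{\LARGE \bf A short proof of the intrinsic Cram\'er-Rao bound on SO(3)\\
for regular unbiased estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives an elementary proof of the intrinsic Cram\'er-Rao bound on
$SO(3)$ of Bonnabel and Barrau. The assumptions are those of the original
argument: the Fisher information is finite and invertible, the logarithm of
the error is almost surely well defined, and the estimator satisfies an
unbiasedness identity that may be differentiated under the integral sign. The
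proof uses neither the Baker-Campbell-Hausdorff formula, nor a formula for the
differential of the exponential map, nor Riemannian curvature. The curvature
terms come from the fact that conjugating a rotation turns its axis, and from
one division of complex numbers. The terms neglected in the original statement
are bounded explicitly. We also give a sufficient condition for
differentiating under the integral sign.
\end{abstract}

\section{Introduction}

We are interested in how accurately an attitude $R\in SO(3)$ can be estimated
from noisy data. The error of an estimator $\hat R$ is measured by the vector
$\log(R\hat R^T)$, and one looks for a lower bound on its covariance $P$ in
terms of the Fisher information $J$. Smith \cite{smith} obtained a bound of
this type on Riemannian manifolds. Bonnabel and Barrau \cite[Theorem~1]{bb}
showed directly on $SO(3)$ that, for unbiased estimators and up to third-order
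moments of the error, $P$ dominates $J^{-1}$ plus a correction linear in $P$.
They extended this to Lie groups in \cite{bb2}. Later treatments include
\cite{solo,labsir}, and an exact form of the bound on matrix Lie groups can be
found in Khan and Chirikjian \cite{khan}.

What separates these results from the Euclidean one is the need to know how
the error vector moves when $R$ moves. This is obtained from a curvature
expansion in \cite{smith}, from the Baker-Campbell-Hausdorff (BCH) formula in
\cite{bb,bb2}, and from a separate lemma on the Jacobian of the logarithm in
\cite{khan}. On $SO(3)$ such tools can be dispensed with. A rotation can be
changed by altering its angle or by turning its axis, and in both cases its
logarithm is known without computation.

Section \ref{main:sec} turns this remark into a complete proof of
\cite[Theorem~1]{bb}, under the regularity used there (Definition
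\ref{reg:def}) and with an explicit remainder. The whole proof is Section
\ref{proof:sec}. Its ingredients are classical, and are credited in Section
\ref{links:sec}. Section \ref{cut:sec}, which the proof does not need, explains
how regularity can be checked.

\section{The intrinsic Cram\'er-Rao bound on SO(3)}\label{main:sec}

\subsection{The Euclidean bound}

Let $\hat x$ be an unbiased estimator of a vector $x$, with error
$\eta=x-\hat x$ and covariance $P$. Let $s=\nabla_x\ln p(X\mid x)$ be the
score, and suppose $J=\E(ss^T)$ is invertible. Differentiating $\E(\eta)=0$
under the integral sign gives $\E(\eta s^T)=-I$. The second moment of
$\eta+J^{-1}s$ is then $P-J^{-1}$, so that $P\succeq J^{-1}$ in the Loewner
order. We shall keep this textbook argument \cite{rao}. Only the value of
$\E(\eta s^T)$ will change.

\subsection{The bound on $SO(3)$}

\subsubsection{Preliminaries}

For $a\in\RR^3$, let $(a)_\times$ be the matrix of $u\mapsto a\times u$. Its
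matrix exponential, written $\exp(a)$, is the rotation of angle $\norm{a}$
about $a$. A rotation $Q$ of angle less than $\pi$ equals $\exp(a)$ for a
unique $a$ with $\norm{a}<\pi$. This vector is denoted $\log Q$, and depends
smoothly on $Q$. For a half-turn we fix, measurably, one of the two vectors of
norm $\pi$. Since every $U\in SO(3)$ preserves cross products,
\begin{equation}\label{conj:eq}
U(a)_\times U^T=(Ua)_\times,\qquad \log(UQU^T)=U\log Q ,
\end{equation}
the latter for $Q$ of angle less than $\pi$. Vectors carry the Euclidean norm,
and matrices the operator norm.

\subsubsection{Main result}

Let $p(X\mid R)$, $R\in SO(3)$, be probability densities with respect to a
fixed measure $dX$, and let $\hat R(X)\in SO(3)$ be an estimator. Fix $R$, and
write $\E$ for the expectation under $p(\cdot\mid R)$. Set
\[
Q=R\hat R^T,\quad \eta=\log Q,\quad \theta=\norm{\eta},\quad
P=\E(\eta\eta^T),
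\]
so that $\Tr(P)=\E(\theta^2)$. Given $\xi\in\RR^3$, set also
\[
p_t=p(X\mid\exp(t\xi)R),\qquad \eta_t=\log(\exp(t\xi)Q).
\]
The score $s\in\RR^3$, which is assumed to exist, and the intrinsic Fisher
information matrix are defined by
\[
s^T\xi=\dz\ln p_t,\qquad J=\E(ss^T).
\]

\begin{dfn}\label{reg:def}
The estimator is \emph{unbiased} if $\int\eta_tp_t\,dX=0$ for all $\xi$ and
$t$. It is moreover \emph{regular} at $R$ if $\theta<\pi$ almost surely and
this identity may be differentiated under the integral sign at $t=0$, that is,
for all $\xi$,
\begin{equation}\label{reg:eq}
\E\Big(\dz\eta_t\Big)+\E(\eta s^T)\,\xi=0 .
\end{equation}
\end{dfn}

Regularity adds nothing to what is used in \cite{bb}, where the proof starts
from \eqref{reg:eq}, obtained by formal differentiation. Finally, for
$0\le\theta\le\pi$, let
\begin{equation}\label{beta:eq}
\beta(\theta)=\frac{1-\frac\theta2\cot\frac\theta2}{\theta^2}
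=\frac1{12}+\frac{\theta^2}{720}+\cdots
\end{equation}
This is the usual cotangent series. It converges for $|\theta|<2\pi$, and its
coefficients $2\zeta(2k)/(2\pi)^{2k}$, $k\ge1$, are positive.

\begin{thm}\label{main:thm}
Suppose that $J$ is finite and invertible, and that $\hat R$ is unbiased and
regular at $R$. With $K=\E\big(\beta(\theta)(\theta^2I-\eta\eta^T)\big)$, we
have
\begin{equation}\label{exact:eq}
P\succeq(I-K)J^{-1}(I-K).
\end{equation}
Consequently,
\begin{equation}\label{result:eq}
\begin{aligned}
P\succeq J^{-1}&-\frac1{12}\big(\Tr(P)I-P\big)J^{-1}\\
&-\frac1{12}J^{-1}\big(\Tr(P)I-P\big)-\rho I,
\end{aligned}
\end{equation}
where $\rho=\norm{J^{-1}}\E(\theta^4)/250$. If in addition
$\Tr(P)\le\pi^2/2$, then $\rho\le\E(\theta^6)/60$.
\end{thm}

As $\E(\theta^4)\le\pi\E(\theta^3)$, inequality \eqref{result:eq} contains
\cite[Theorem~1]{bb}, in which terms of order $\E(\theta^3)$ are neglected. By
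the last assertion, $\rho\le\E(\theta^3)$, whatever $J$ is, as soon as the root
mean square error is at most $127^\circ$. The two curvature terms in
\eqref{result:eq} have total norm at most $\Tr(P)\norm{J^{-1}}/6$, so $J^{-1}$
is the leading term for small errors.

\subsection{Application to Wahba's problem}

We first illustrate the statement on the example treated in \cite{bb}. One
observes $X_k=R^Td_k+V_k$ for $1\le k\le n$, where the vectors $d_k$ are known
and the $V_k$ are independent centered Gaussian vectors with covariances
$\sigma_k^2I$, $\sigma_k>0$. With $H_k=(d_k)_\times$, the score is
$s=-\sum_k\sigma_k^{-2}H_kRV_k$. Taking its second moment gives the following.

\begin{prop}[\cite{bb}]
If the $d_k$ span at least a plane, every regular unbiased estimator satisfies
\eqref{result:eq} with $J=\sum_k\sigma_k^{-2}H_k^TH_k$.
\end{prop}

The filtering problem of \cite{bb} is of the same form. When the angular
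velocity is known, each past attitude equals $RA_k$, where $R$ is the current
attitude and $A_k$ is a known rotation. Multiplying the $k$-th measurement by
$A_k$ yields the model above.

\subsection{Proof of Theorem \ref{main:thm}}\label{proof:sec}

\emph{The angle and the axis.} Fix an outcome with $\theta<\pi$, and define the
matrix $D$ by $D\xi=\dz\eta_t$. By the chain rule, $D\xi$ is the derivative of
$\log$ along \emph{any} curve that passes through $Q$ with velocity
$(\xi)_\times Q$. For $w\in\RR^3$ and small $t$ we have
\begin{align*}
\log\big(\exp(t\eta)Q\big)&=(1+t)\eta,\\
\log\big(\exp(tw)\,Q\exp(-tw)\big)&=\exp(tw)\,\eta ,
\end{align*}
because $Q=\exp(\eta)$ and by \eqref{conj:eq}. The second curve has velocity
$(w)_\times Q-Q(w)_\times=(w-Qw)_\times Q$. Differentiating at $t=0$ thus gives
\begin{equation}\label{two:eq}
D\eta=\eta,\qquad D(Qw-w)=\eta\times w .
\end{equation}
If $\theta>0$, identify the plane $\eta^\perp$ with $\mathbb C$, so that $Q$
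acts on it as $e^{i\theta}\ne1$ and $(\eta)_\times$ as $i\theta$. By
\eqref{two:eq}, $D$ acts on this plane as
\begin{equation}\label{div:eq}
\frac{i\theta}{e^{i\theta}-1}=\frac\theta2\cot\frac\theta2-\frac{i\theta}2
=1-\frac{i\theta}2-\beta(\theta)\theta^2 .
\end{equation}
Therefore
\begin{equation}\label{D:eq}
D=I-\tfrac12(\eta)_\times-\beta(\theta)(\theta^2I-\eta\eta^T),
\end{equation}
since both sides agree on $\eta$ and on $\eta^\perp$. If $\theta=0$, then
$\eta_t=t\xi$ for small $t$, and \eqref{D:eq} still holds.

\emph{The inequality.} Since $\E(\eta)=0$, the mean of $D$ is the symmetric
matrix $M=I-K$, and \eqref{reg:eq} reads $\E(\eta s^T)=-M$. Hence
$v=\eta+MJ^{-1}s$ satisfies
\begin{equation}\label{square:eq}
0\preceq\E(vv^T)=P-MJ^{-1}M,
\end{equation}
which is \eqref{exact:eq}. Expanding, and dropping $KJ^{-1}K\succeq0$, we get
\begin{equation}\label{lin:eq}
P\succeq J^{-1}-KJ^{-1}-J^{-1}K .
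\end{equation}
Replacing $\beta$ by $1/12$ turns $K$ into $K_0=\frac1{12}(\Tr(P)I-P)$, at a
cost $O(\E(\theta^4))$ by \eqref{beta:eq}. This already proves the theorem of
\cite{bb}.

\emph{The constants.} The coefficients in \eqref{beta:eq} are positive, so
$(\beta(\theta)-1/12)/\theta^2$ is positive and increasing. Its value at $\pi$
is $(\pi^{-2}-1/12)\pi^{-2}<1/500$. As
$0\preceq\theta^2I-\eta\eta^T\preceq\theta^2I$, it follows that
$\norm{K-K_0}\le\E(\theta^4)/500$, and \eqref{lin:eq} gives \eqref{result:eq}.
Likewise $0\le\beta\le\beta(\pi)=\pi^{-2}$, so
\begin{equation}\label{M:eq}
\big(1-\Tr(P)/\pi^2\big)I\preceq M\preceq I .
\end{equation}
If $\Tr(P)\le\pi^2/2$, then $\norm{M^{-1}}\le2$, and \eqref{square:eq} gives
$\norm{J^{-1}}\le4\norm{P}\le4\E(\theta^2)$. By H\"older's inequality,
$\rho\le\frac4{250}\E(\theta^2)\E(\theta^4)\le\E(\theta^6)/60$.
\hfill$\blacksquare$

\subsection{Links with earlier derivations}\label{links:sec}

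The proofs in \cite{bb,bb2} also begin with \eqref{reg:eq}. They go on with a
Cauchy-Schwarz inequality in two test vectors, a truncation of the BCH series,
a formal substitution of this truncation into an integral, and a change of test
vector. Here the two identities \eqref{two:eq} take the place of the BCH
formula, and the square \eqref{square:eq} takes the place of the test vectors.
The only approximation concerns a real function on $[0,\pi]$, so the density
need not be assumed concentrated.

The closest later result is \cite[Theorem~1]{khan}. It is more general than
ours, and is stated through the mean of the Jacobian of the logarithm.
Corollary~1 of that paper expands the Jacobian in powers of the adjoint
operator, with an error of order four. Thus neither the exact inequality
\eqref{exact:eq} nor the absence of a third-order term is new. What is gained
here is that the Jacobian no longer has to be imported from Lie theory: its
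entire computation is \eqref{two:eq}--\eqref{div:eq}.

The ingredients are themselves known. Formula \eqref{D:eq} is the kinematic
equation of the rotation vector \cite{bortz}. The second identity in
\eqref{two:eq} is familiar in robotics, in the form $Q=I+D^{-1}(\eta)_\times$;
see \cite[Section~3.5]{barfoot}, where $D^{-1}$ is also evaluated by complex
diagonalization, starting from an integral formula. We obtain that identity
from symmetry, and use it to determine $D$. Differentiating separately along a
torus and along a conjugacy class is the device behind Weyl's integration
formula \cite[Chapter~IV]{btd}.

\section{Errors close to a half-turn}\label{cut:sec}

The logarithm jumps when the angle crosses $\pi$, so smoothness of the
densities does not by itself justify \eqref{reg:eq}. The same phenomenon
produces a cut locus term in the central limit theorem for Fr\'echet means
\cite{hlw}. In our setting it is controlled by
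\[
\kappa=\limsup_{t\downarrow0}\ \frac1t\Pr(\theta\ge\pi-t),
\]
where the probability is taken under $p(\cdot\mid R)$.

\subsection{A sufficient condition for regularity}

\begin{prop}\label{cut:prop}
Let $J$ be finite and invertible, and let $\hat R$ be unbiased. Suppose that
$(p_t-p_0)/t\to(s^T\xi)p_0$ in $L^1(dX)$ as $t\to0$, for every $\xi$. If
$\kappa=0$, then $\hat R$ is regular at $R$. If $\kappa$ is only finite, then
\eqref{result:eq} holds with $\rho+4\pi\kappa\norm{J^{-1}}$ in place of $\rho$.
\end{prop}

The $L^1$ condition holds for Gaussian densities with a fixed covariance and a
smooth mean, and thus for Wahba's problem.

To prove the proposition, note that $\kappa<\infty$ forces $\theta<\pi$ almost
surely. Take $\norm{\xi}=1$ and $t>0$. Unbiasedness gives
\[
0=\int\eta_t\,\frac{p_t-p_0}t\,dX+\E\Big(\frac{\eta_t-\eta}t\Big).
\]
The integral tends to $\E(\eta s^T)\xi$, because $\norm{\eta_t}\le\pi$ and
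$\eta_t\to\eta$ almost surely. Split the expectation according to whether
$\theta<\pi-t$. On this event, the path $\exp(\tau\xi)Q$, $0\le\tau\le t$,
contains no half-turn, by the triangle inequality for rotation angles. The
modulus of \eqref{div:eq} is $(\theta/2)/\sin(\theta/2)$, so $\norm{D}\le\pi/2$
at each point of the path, and $\norm{\eta_t-\eta}\le\pi t/2$. By dominated
convergence, this part tends to $\E(D)\xi=M\xi$. The other part has norm at
most $2\pi\Pr(\theta\ge\pi-t)/t$. Hence $B=M+\E(\eta s^T)$ satisfies
$\norm{B}\le2\pi\kappa$.

If $\kappa=0$, this is \eqref{reg:eq}. In general, the right-hand side of
\eqref{square:eq} acquires the term $BJ^{-1}M+MJ^{-1}B^T$, whose norm is at
most $4\pi\kappa\norm{J^{-1}}$ by \eqref{M:eq}. The passage to
\eqref{result:eq} is unchanged. \hfill$\blacksquare$

\subsection{A smooth model without regularity}

Let $X\in SO(3)$ have density $1+\varepsilon\Tr(RX^T)$ with respect to the Haar
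probability measure, where $0<\varepsilon<1/2$, and let $\hat R=X$. For every
$R$, the rotations $Q$ and $Q^T$ have the same law, so $\hat R$ is unbiased.
Since
\[
s^T\xi=\frac{\varepsilon\Tr((\xi)_\times Q)}{1+\varepsilon\Tr(Q)},
\]
the matrix $J$ is invertible and of order $\varepsilon^2$. As
$\varepsilon\to0$, $\Tr(P)$ tends to the Haar mean of $\theta^2$, which is less
than $\pi^2$. By \eqref{M:eq}, $MJ^{-1}M$ is then unbounded, whereas
$\norm{P}\le\pi^2$. So \eqref{exact:eq} fails for small $\varepsilon$, and
regularity cannot be omitted from Theorem \ref{main:thm}.

\section{Conclusion}

For regular unbiased estimators and invertible Fisher information, the
intrinsic bound on $SO(3)$ follows from the Euclidean argument once the
logarithm has been differentiated along two explicit curves. The factor $1/12$
in the curvature terms is a Taylor coefficient of
$\frac\theta2\cot\frac\theta2$, and the rest of that expansion bounds the
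remainder. For densities that are differentiable in $L^1$, regularity holds
whenever the error angle lies within $t$ of $\pi$ with probability $o(t)$.

\end{document}
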